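# Additive Best Predictors in Process Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended t-process regression (eTPR) model has heavy tails and a best predictor in closed form. That predictor is linear, so one outlier can move it arbitrarily far. We ask whether some other process has a best predictor in which each response enters through its own, possibly bounded, influence function. The answer is no. We allow an arbitrary joint law for the regression function and a positive error density, with no moment condition on the errors. Apart from a degenerate case, the best predictor is additive for every design only if signal and errors are jointly Gaussian given one common scale. The proof rests on a converse to the Diaconis–Ylvisaker theorem that assumes no sampling model: additive Bayes rules arise only from mixtures of exponential families. The same method classifies linear best predictors for replicated vector responses under a first moment alone. It also shows that disjunctive kriging of noisy data is exact only if any two sites are independent given what they share exactly.

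## 1. Introduction

Consider the regression model
$$
y_{ij}=f(x_i)+\epsilon_{ij},\qquad i=1,\dots,s,\quad j=1,\dots,n_i, \tag{1}
$$
where $f$ is a random function on a set $\mathcal X$. The distinct sites $x_i$ and the replicate numbers $n_i$ form the *design*, and $\mathcal D$ denotes the responses. The best predictor of $f(u)$ is $E\{f(u)\mid\mathcal D\}$. Wang, Shi and Lee (2017) sought a model in which this predictor is both explicit and robust. They took
$$
f\mid r\sim GP(h,rk),\qquad \epsilon_{ij}\mid f,r\ \overset{iid}{\sim}\ N(0,r\phi), \tag{2}
$$
with an inverse gamma scale $r$, and showed that the parameter estimates have bounded influence. For given parameters, however, the best predictor is the best linear unbiased predictor (BLUP) of Gaussian process regression, on which each response has unbounded influence.

The natural robust replacement for a linear rule is an *additive* one,
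$$
E(\theta\mid\mathcal D)=\sum_{i=1}^s\sum_{j=1}^{n_i}c_i(y_{ij}), \tag{3}
$$
where $\theta$ is the quantity to be predicted. The measurable functions $c_i$ may depend on $\theta$ and on the whole design. This form includes the BLUP of transformed or clipped responses, with any design-dependent cut-offs. Best approximations of the form (3) are known as disjunctive kriging (Matheron, 1976) and semilinear credibility (De Vylder, 1976). We study when they are exact.

The closest earlier results concern linear rules. Diaconis and Ylvisaker (1979) characterized conjugate priors by linearity within a given exponential family, and Kagan, Linnik and Rao (1973) characterized normality for independent errors with a fixed law. Hardin (1982) derived elliptical symmetry from linearity of all regressions between linear combinations of a process. Szabłowski (1989) and Bryc (2001) identified processes from their first two conditional moments. Shah, Wilson and Ghahramani (2014) argued for the t-process within the elliptical class. Without variances, regression coefficients need not come from a symmetric kernel (Kingman, 1985), and Chouity et al. (2026) give stable examples of linear conditional means. Bevilacqua and Araya (2026) study the different question of asymptotic optimality of kriging for non-Gaussian fields. Robust Gaussian process methods typically use approximate inference (Jylänki, Vanhatalo and Vehtari, 2011) or a generalized posterior (Altamirano, Briol and Knoblauch, 2024).

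Our main theorem states that, in model (1), additivity forces the hierarchy (2). Neither the prior, the error law nor the functions $c_i$ are specified in advance. Two ideas drive the proof. Analytic continuation in the sample size shows that the prior is differentiable along exponential tilts of the sampling law. Tilts at different sites commute, and this restricts how the sites can depend on each other.

Section 2 treats a single site. Section 3 classifies regression models and contains the main theorem. Section 4 discusses robustness and predictive distributions, and Section 5 concludes. The proofs are collected in the appendices.

## 2. Additive predictors and exponential families

Two examples motivate the first result. For Poisson counts with a gamma prior, the posterior expectation of the population mean is linear in the data. The same holds for a sample from a Dirichlet process (Blackwell and MacQueen, 1973), where no exponential family is in sight. We show that both are instances of the only possible mechanism.

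Throughout, each site $x$ carries a random law $P_x$ on $\mathbb R^d$. Given these laws, the responses are independent and $y_{ij}\sim P_{x_i}$. By de Finetti's theorem, this only requires that replicates can be permuted within each site. We write $Pg=\int g\,dP$. For a $\sigma$-finite measure $\mu$ and a statistic $a$, put
$$
\Lambda(t)=\log\int e^{t^Ta}\,d\mu,\qquad d\mu_t=e^{t^Ta-\Lambda(t)}\,d\mu .
$$

**Proposition 1.** *Let $y_1,y_2,\dots$ be conditionally i.i.d. with random law $P$, and let $\theta=\theta(P)$ be square integrable. Suppose that*
$$
E(\theta\mid y_1,\dots,y_n)=\sum_{j=1}^nc_n(y_j) \tag{4}
$$
*for every $n\ge1$. Fix an $n$ such that, almost surely, $c_n$ is not constant under $P$, and take $a=c_n$. Then $P=\mu_\tau$ for a random measure $\mu$ and a random variable $\tau$. Given $\mu$, the variable $\tau$ has an absolutely continuous density $p$ on $\mathbb R$, and*
$$
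p'(t)=\{n\Lambda'(t)-\theta(\mu_t)\}\,p(t)\quad\text{a.e. on }\{p>0\}. \tag{5}
$$
*Conversely, such a representation with $E|c_n(y_1)|<\infty$ implies (4) for that $n$.*

Thus an influence function is always the natural statistic of an exponential family. In particular, it has exponential moments under almost every $P$.

## 3. Process regression models

### 3.1. Linear predictors

Fix sites $x_1,\dots,x_s$ and write $P_i=P_{x_i}$. Assume only that $E|y_{ij}|<\infty$. Let $f_i=\int y\,dP_i$ and $T_i=\sum_jy_{ij}$, and stack them into vectors $\mathbf f,T\in\mathbb R^{sd}$. The error laws may differ between sites in any way.

**Proposition 2.** *Suppose that almost surely no $P_i$ is carried by an affine hyperplane, and that the law of $\mathbf f$ is not carried by one either. Suppose that $E(\mathbf f\mid\mathcal D)$ is affine in the responses for infinitely many designs with $n_1=\dots=n_s$.*

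*(i) There are a nonrandom matrix $A$, with $d\times d$ blocks $A_{il}$, and a nonrandom vector $b$ such that, whenever all $n_i\geq 1$,*
$$
E(\mathbf f\mid\mathcal D)=(A+\Delta)^{-1}(b+T),\qquad \Delta=\mathrm{diag}(n_1I_d,\dots,n_sI_d).
$$

*(ii) With $a(y)=y$, we have $P_i=(\mu_i)_{\tau_i}$ for random measures $\mu_i$. Given these measures, $\tau=(\tau_1,\dots,\tau_s)$ has a smooth positive density $p$ on the interior of the natural parameter space, and*
$$
\nabla_i\log p(t)=b_i-\sum_{l=1}^sA_{il}\nabla\Lambda_l(t_l). \tag{6}
$$

*(iii) If $i\ne l$ and $w^T$ is a nonzero vector in the row space of $A_{il}$, then $w^Ty$ is almost surely normal under $P_l$.*

*(iv) Let $d=1$ and $s\ge2$. Suppose that the sites cannot be split into two groups, each predicted from its own responses only. Then there are a random $r>0$ and nonrandom $\phi_i$, $\mathbf h$ and $K$ such that $P_i=N(f_i,r\phi_i)$ and $\mathbf f\mid r\sim N(\mathbf h,rK)$.*

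For $s=d=1$, (6) gives the conjugate prior $p(t)\propto\exp\{bt-A\Lambda(t)\}$. Every nondegenerate exchangeable sequence with linear predictive means is therefore a mixture of Diaconis–Ylvisaker models with common $A$ and $b$. For the Dirichlet process, this agrees with the quasi-invariance of the gamma process (Tsilevich, Vershik and Yor, 2001). In (iv), two sites suffice, and the existence of a symmetric kernel is part of the conclusion.

### 3.2. Additive predictors

We return to model (1) with real responses, under two conditions.

**(H1)** $Ef(x)^2<\infty$ for all $x$. Given $f$ and a random density $q$, the errors are i.i.d. from $q$. The density $q$ is positive almost everywhere and has median zero.

**(H2)** For some sites $u$ and $v$, $f(u)$ is not almost surely a function of $(f(v),q)$.

The joint law of $(f,q)$ is otherwise arbitrary. Condition (H1) covers independent Cauchy errors, nonparametric priors on $q$, and errors that share a scale with $f$. Some condition like (H2) is needed, since a nonrandom $f$ is compatible with any errors.

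**Theorem.** *Under (H1) and (H2), the following are equivalent.*

*(a) For every $x\in\mathcal X$ and every design, $E\{f(x)\mid\mathcal D\}$ has the additive form (3).*

*(b) The model has the form (2) for some $h$, $k$, $\phi>0$ and some random $r>0$ with $Er<\infty$.*

*If $\mathcal X$ is an open subset of a Euclidean space and $f$ is continuous in probability, it suffices to assume (a) for designs without replicates.*

Beyond the mean, the kernel and the noise level, the only freedom left is the law of $r$. The eTPR model is the inverse gamma case.

## 4. Robustness and predictive distributions

### 4.1. Robust properties

Under the conditions of the Theorem, if the best predictors are additive for all designs, then every $c_i$ is affine. Each response has either no influence or unbounded influence. No choice of prior or error law turns a clipped BLUP into the best predictor. With independent $t$ errors and any prior satisfying (H1) and (H2), the best predictor must contain interactions between responses for some design.

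Heavy tails can enter an additive model only through one scale for the whole curve. Within a curve the errors are exactly normal. Wang et al. (2017) noted that their tail parameter cannot be estimated from a single curve. The Theorem shows that this limitation is shared by every model in the class.

Proposition 2 gives a similar conclusion outside model (1). Apply it to a vector $\psi(y)$ of bounded features, or to counts or nonnegative responses. No linear combination of these is a nondegenerate normal variable, so $A$ is block diagonal. An exact linear rule then cannot use data from any other site. This applies, for example, to the BLUPs for Poisson and gamma responses in Ma and Jørgensen (2007).

### 4.2. Additive predictive distributions

Disjunctive kriging is also used to estimate the whole predictive distribution. Call it *exact at $u$ and $v$* if the following holds for $x\in\{u,v\}$, every bounded $g$ and every design on one or both of these sites: $E(P_xg\mid\mathcal D)$ lies in the $L^2$-closure of the sums (3) with square integrable terms. The Pólya urn has this property at one site.

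We need the observations to be noisy in the following sense.

**(H3)** Any function of $(P_u,P_v)$ that is determined by $P_v$ and one response at $u$ is already determined by $P_v$. The same holds with $u$ and $v$ interchanged.

This holds whenever each $P_x$ is almost surely equivalent to a fixed measure. Let $\mathcal C=\sigma(P_u)\cap\sigma(P_v)$, where the $\sigma$-fields are completed.

**Proposition 3.** *Under (H3), if disjunctive kriging is exact at $u$ and $v$, then $P_u$ and $P_v$ are conditionally independent given $\mathcal C$. In particular, they are independent if no nonconstant function of one is a function of the other.*

An additive urn scheme can therefore pool a feature of two populations completely, but it cannot express any dependence beyond such exact sharing.

## 5. Concluding remarks

We have determined all regression models satisfying (H1) and (H2) whose best predictors are additive. They are the scale mixtures (2), so the construction behind the eTPR model is forced, and additivity excludes bounded influence.

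The results concern exact conditional expectations. They do not bound the loss of a good additive approximation, and they do not cover nonadditive formulas such as a BLUP with estimated parameters or data-dependent weights. When the error law varies freely between sites, we have treated linear rules and additive predictive distributions. The case in which only the predictor of $f$ is additive remains open in that generality.

## Appendix A. Exponential tilting

Let $P=(P_1,\dots,P_s)$, and let $a$ be a vector statistic with $EP_i|a|<\infty$. A *monomial* of degree $L\geq0$ is a product $F=\prod_{l=1}^LP_{i_l}g_l$ with bounded measurable $g_l$. Monomials form a multiplicative class generating $\sigma(P)$, so they determine finite signed measures.

Define $V_i(P_lg)=\mathrm{Cov}_{P_i}(a,g)$ if $l=i$, and $V_i(P_lg)=0$ otherwise. Extend $V=(V_1,\dots,V_s)$ by the chain rule. Suppose that the design has enough replicates to evaluate the $g_l$ at distinct responses from the sites $i_l$, and let $G$ be the product of these values. Conditional independence gives
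$$
E(G\mid P)=F,\qquad E\Big\{G\sum_ja(y_{ij})\,\Big|\,P\Big\}=n_i(P_ia)F+V_iF. \tag{A.1}
$$

Exponential moments are not yet known to exist, so we use damped tilts. Put $w_t=\exp(t^Ta-|a|^2)$. For $t=(t_1,\dots,t_s)$, let $P[t]$ have components $P_i[t_i]=w_{t_i}P_i/P_iw_{t_i}$. The next lemma is a statement of differentiability in the sense of Fomin (see Bogachev, 2010).

**Lemma 1.** *Let $\xi=\xi(P)$ be integrable, and suppose that*
$$
E(VF)=E(\xi F)\quad\text{for all monomials }F. \tag{A.2}
$$
*(i) For every bounded measurable $F$,*
$$
EF(P[t])-EF(P[0])=\int_0^1E\{t^T\xi\,F(P[zt])\}\,dz. \tag{A.3}
$$
*If $a$ is bounded, this also holds with $w_t=\exp(t^Ta)$.*

*(ii) Suppose also that, almost surely, the law of $a$ under each $P_i$ is not carried by an affine hyperplane. Then $P_i=(\mu_i)_{\tau_i}$, and given $\mu$ the vector $\tau$ has a density $p\in W^{1,1}$ on the whole space with $\nabla p=-\xi p$.*

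**Proof.** (i) On a compact box, a $C^1$ function and its gradient can be approximated uniformly by a polynomial and its gradient. Hence (A.2) extends to $C^1$ functions of finitely many $P_ig$ with bounded $g$.

Let $F$ be a monomial. Take a smooth $\chi$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Since $w_t$ is bounded, the extension applies to
$$
F(P[t])\prod_i\chi(M^{-1}\log P_iw_{t_i}).
$$
Direct calculation gives
$$
V_i\{P_i[t_i]g\}=\mathrm{Cov}_{P_i[t_i]}(a,g)=\nabla_{t_i}\{P_i[t_i]g\},\qquad V_i\log P_iw_{t_i}=P_i[t_i]a-P_ia .
$$
The weight $w_{t_i}$ is a decreasing function of $|a-t_i/2|$, so reweighting cannot increase the mean of $|a-t_i/2|$. Therefore $P_i[t_i]|a|\le P_i|a|+|t_i|$. Letting $M\to\infty$, dominated convergence yields
$$
E\nabla_tF(P[t])=E\{\xi F(P[t])\}.
$$
Integration gives (A.3) for monomials. Both sides are integrals of $F$ against finite signed measures, so (A.3) holds for all bounded measurable $F$. For bounded $a$, the same proof needs neither damping nor cut-off.

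(ii) The laws $P_i[t_i]$ are the exponential tilts of $P_i[0]$, and $a$ has the same convex support under all of them. In a nondegenerate exponential family whose parameter space is the whole space, the mean map is a homeomorphism onto the interior of the convex support (Barndorff-Nielsen, 1978, Theorem 9.2). Let $m_i$ be the first rational point of that interior in a fixed enumeration. Define $\tau_i$ and $\mu_i$ by
$$
P_i[-\tau_i]a=m_i,\qquad \mu_i=e^{|a|^2}P_i[-\tau_i].
$$
Then $P_i=(\mu_i)_{\tau_i}$. The pair $(\tau,\mu)$ is a measurable function of $P[0]$, and the same function evaluated at $P[t]$ equals $(\tau+t,\mu)$.

Apply (A.3) to $\varphi(\tau)H(\mu)$, with $\varphi\in C_c^\infty$ and $H$ bounded, and differentiate at $t=0$:
$$
E\{\nabla\varphi(\tau)H(\mu)\}=E\{\xi\,\varphi(\tau)H(\mu)\}.
$$
Use a countable dense family of $\varphi$. For almost every $\mu$, the conditional law $\pi$ of $\tau$ then has distributional gradient $-\xi\pi$, which is a finite measure. The translates of $\pi$ are therefore continuous in total variation, so $\pi$ has a density $p$, and $\nabla p=-\xi p$. ♯

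At sample size $n$, (A.1) only reaches monomials of degree at most $n$. The next lemma removes this restriction.

**Lemma 2.** *Let $s=1$ and $E\theta^2<\infty$, and let (4) hold for all $n$. Then, for each $n$, (A.2) holds with $a=c_n$ and $\xi=\theta-nPc_n$.*

**Proof.** Let $\bar P=EP$. Given $P$, the terms in (4) are i.i.d. with a square integrable sum, so each is square integrable. Also
$$
E\theta^2\ge nE\,\mathrm{Var}_P(c_n)+n^2E(Pc_n)^2,
$$
and hence $c_n\in L^2(\bar P)$. Define a self-adjoint operator $B$ on this space by $\langle Bg,g'\rangle=E(Pg\,Pg')$, so that $0\le B\le I$. Multiplying (4) by $g(y_1)$ and taking expectations gives the normal equation of De Vylder (1976),
$$
\{I+(n-1)B\}c_n=c_1 .
$$
For complex $z$ with $\mathrm{Re}\,z\ge1$, put $c_z=\{I+(z-1)B\}^{-1}c_1$. By the spectral theorem, this is analytic in $z$ and $\|c_z\|\le\|c_1\|$.

Fix a monomial $F$ of degree $L$, and write $V^c$ for $V$ with statistic $c$. The maps $c\mapsto E\{(Pc)F\}$ and $c\mapsto E(V^cF)$ are bounded and linear. Therefore
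$$
D(z)=z^{-1}\big[E\{(\theta-zPc_z)F\}-E(V^{c_z}F)\big]
$$
is bounded and analytic on the half-plane. By (4) and (A.1), $D(n)=0$ for every integer $n\ge\max(L,1)$.

The zeros of a nonzero bounded analytic function on $\mathrm{Re}\,z>1$ satisfy the Blaschke condition $\sum(\mathrm{Re}\,z-1)/(1+|z-1|^2)<\infty$ (Rudin, 1987, Theorem 15.23, after a conformal map). The integers violate it. So $D\equiv0$, and in particular $D(n)=0$ for every $n\ge1$. ♯

**Proof of Proposition 1.** The direct part follows from Lemma 2 and Lemma 1(ii).

For the converse, let $F$ be a monomial and $\xi=\theta-nPc_n$. On each interval of $\{p>0\}$, the function $F(\mu_t)p(t)$ has the integrable derivative $(VF-\xi F)p$ and tends to zero at both ends. Hence (A.2) holds. By (A.1), $\theta-\sum_jc_n(y_j)$ is orthogonal to all bounded products $\prod_{j\le n}g_j(y_j)$, which gives (4). ♯

## Appendix B. Classification of regression models

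### B.1. Linear predictors

**Proof of Proposition 2.** Consider the given designs with $n_i=n$. Averaging over permutations within sites, we may write $E(\mathbf f\mid\mathcal D)=C_nT+e_n$. As $n\to\infty$, both this predictor and $T/n$ converge almost surely to $\mathbf f$. Choose $sd+1$ outcomes at which this convergence holds and the values of $\mathbf f$ are affinely independent. It follows that $nC_n\to I$, so $C_n$ is eventually invertible.

By (A.1) with $a(y)=y$, every monomial of degree at most $n$ satisfies
$$
E(VF)=E\big[\{(C_n^{-1}-nI)\mathbf f-C_n^{-1}e_n\}F\big].
$$
As $F$ ranges over all monomials, the linear maps $(A,b)\mapsto E\{(A\mathbf f-b)F\}$ have trivial common kernel. Their domain is finite-dimensional, so finitely many of them already have trivial common kernel. Thus $A=C_n^{-1}-nI$ and $b=C_n^{-1}e_n$ do not depend on $n$ for large $n$. Consequently (A.2) holds with $\xi=A\mathbf f-b$.

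(i) For any design, (A.1) and (A.2) give $(A+\Delta)E(\mathbf f\mid\mathcal D)=b+T$. When all $n_i\ge1$, the vector $T$ is not confined to a hyperplane, so $A+\Delta$ is invertible.

(ii) Apply Lemma 1(ii). The natural parameter space is a product of convex sets, and its boundary is Lebesgue null. On its interior, $f_l=\nabla\Lambda_l(t_l)$, so $\xi$ is smooth in $t$. Repeated differentiation of $\nabla p=-\xi p$ shows that $p$ is smooth there. Along each segment $p$ solves a linear differential equation, so it has no zeros. This proves (6).

(iii) For $i\ne l$, equality of the mixed derivatives of $\log p$ gives
$$
A_{il}\nabla^2\Lambda_l(t_l)=\nabla^2\Lambda_i(t_i)A_{li}^T. \tag{B.1}
$$
The two sides depend on different variables, so both are constant. Hence $w^T\nabla^2\Lambda_l\,w$ is constant. The cumulant generating function of $w^Ty$ under $P_l$ is then quadratic near zero, and $w^Ty$ is normal.

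(iv) The variances $\Lambda_i''$ are positive, so (B.1) shows that $A_{il}\neq0$ if and only if $A_{li}\ne0$. Join $i\neq l$ when this holds. By (i), the assumption says that this graph is connected. Thus every $P_i$ is normal by (iii), and the ratios of the variances are nonrandom by (B.1). Write the variances as $r\phi_i$, where $r$ is a function of $\mu$.

Given $\mu$, the variable $\tau_i-f_i/(r\phi_i)$ is constant. By (6), the conditional log density of $\mathbf f$ on $\mathbb R^s$ has gradient $r^{-1}\Phi^{-1}(b-A\mathbf f)$, where $\Phi=\mathrm{diag}(\phi_i)$. This density is integrable, so it is normal with mean $A^{-1}b$ and covariance $rA^{-1}\Phi$. ♯

### B.2. Additive predictors

**Proof of the Theorem.** Under (b), $E\{f(x)\mid\mathcal D,r\}$ is affine and does not depend on $r$, which gives (a). Now assume (a).

*Step 1: reduction to a known error density.* Take $u,v$ from (H2). Put $\theta=f(u)$ and $\mathcal G=\sigma(P_v)=\sigma(f(v),q)$. Let $y_1,y_2,\dots$ be responses at $u$, and let $y_1',y_2',\dots$ be responses at $v$. Then
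$$
E(\theta\mid y_1,\dots,y_n,y'_1,\dots,y'_m)=\sum_{j\le n}c_{nm}(y_j)+\sum_{j\le m}c'_{nm}(y'_j).
$$
The sequence $(y_j')$ determines $\mathcal G$, and given $\mathcal G$ it is independent of $(\theta,y_1,y_2,\dots)$. As $m\to\infty$, the left side therefore converges almost surely to $E(\theta\mid y_1,\dots,y_n,\mathcal G)$.

Replace $y_1$ by $y_{n+1}$ and subtract. We see that $c_{nm}(y_1)-c_{nm}(y_{n+1})$ converges almost surely. The law of $(y_1,y_{n+1})$ is equivalent to Lebesgue measure. By Fubini's theorem, there is a point $y_0$ such that $c_{nm}-c_{nm}(y_0)$ converges almost everywhere to a nonrandom function $c_n$. Hence
$$
E(\theta\mid y_1,\dots,y_n,\mathcal G)=e_n+\sum_{j\le n}c_n(y_j). \tag{B.2}
$$
Here $e_n$ is a function of $(y'_j)$ and also a function of $(y_1,\dots,y_n,\mathcal G)$. By conditional independence it is $\mathcal G$-measurable.

Since $\theta$ is the median of $P_u$, (B.2) converges to $\theta$ as $n\to\infty$. By (H2), some $c_n$ is not almost everywhere constant.

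*Step 2: the errors are normal.* Condition on $\mathcal G$. Now $q$ is fixed, and $P_u$ has density $q(\cdot-\theta)$. Take any $n$ for which $c_n$ is nonconstant. Since $q>0$, Proposition 1 applies to the statistic $c_n+e_n/n$. In particular, the conditional law of $\theta$ has no atoms.

Fix a typical $\mu$ and an interval on which $p>0$. For almost every $t$ in this interval, $\mu_t$ is a translate of $q$. The translates form a weakly closed set, so this holds for every $t$ in the interval. The shift is continuous and injective in $t$, and so covers an interval.

Put $\ell=\log q$ and $U=\mathrm{span}(1,c_n)$, identifying functions that agree almost everywhere. For distinct shifts $\delta_1,\delta_2$ in the interior of that interval,
$$
\ell(\cdot-\delta_1)-\ell(\cdot-\delta_2)
$$
is a nonconstant element of $U$, and its small translates also lie in $U$. Hence $U$ is invariant under all translations, and $\ell(\cdot+\delta)-\ell\in U$ for all $\delta$.

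We now recover the dichotomy of Ferguson (1962). Translation is continuous for local convergence in measure, so it acts on the finite-dimensional space $U+\mathbb R\ell$ as a matrix group $e^{\delta H}$. A vector $\beta$ of basis functions satisfies $\beta(y+\delta)=e^{\delta H}\beta(y)$ for almost all $(y,\delta)$. Fixing a typical $y$ shows that $\beta$ has a smooth version.

Thus $\ell'\in U$. Since $q$ is integrable, $\ell'$ is nonconstant, so $U=\mathrm{span}(1,\ell')$ whichever $n$ was chosen. Also $\ell''\in U$, say $\ell''=\lambda\ell'+\kappa$.

Suppose that $\lambda\ne0$. Then $U=\mathrm{span}(1,e^{\lambda y})$, the function $e^{\lambda y}$ is integrable under $P_u$, and (B.2) takes the form
$$
\alpha_n+\alpha_n'\,n^{-1}\sum_{j\le n}e^{\lambda y_j}\qquad\text{for every }n.
$$
This expression tends to $\theta$, while the average tends to $Ce^{\lambda\theta}$ with $C>0$. Two outcomes with different values of $\theta$ show that $\alpha_n$ and $\alpha'_n$ converge. So $\theta=\alpha+\alpha'Ce^{\lambda\theta}$ almost surely. This equation has at most two roots, which contradicts the absence of atoms.

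Therefore $\lambda=0$. Removing the conditioning, $q$ is almost surely the $N(0,r)$ density for a random $r>0$.

*Step 3: the predictor is linear.* Take any design with all $n_i\ge3$. Put $S=\sum y_{ij}^2$, $\bar y_i=T_i/n_i$ and $R=S-\sum n_i\bar y_i^2$. The likelihood is proportional to
$$
r^{-\sum n_i/2}\exp\Big[-\Big\{R+\sum_in_i(\bar y_i-f(x_i))^2\Big\}\Big/(2r)\Big].
$$
When $R$ is bounded away from zero, each of its derivatives in $(R,\bar y)$ is bounded uniformly in $(f,r)$. Hence $E\{f(x_1)\mid\mathcal D\}=\Psi(T,S)$, with $\Psi$ smooth on $\{R>0\}$.

Fixing all responses but one at typical values shows that each $c_i$ in (3) has a smooth version. Differentiating (3) gives
$$
c_i'(y_{ij})=\partial_{T_i}\Psi+2y_{ij}\,\partial_S\Psi .
$$
Any three points of the graph of $c_i'$ are therefore collinear, and the slope is the same for all $i$. It follows that
$$
\Psi=\alpha+\lambda^TT+\gamma S
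$$
for constants $\alpha,\gamma$ and a constant vector $\lambda$.

Suppose that $\gamma\ne0$. Delete one response $y$ at $x_1$, and mark the remaining data by a star. Put $\hat f=E\{f(x_1)\mid\mathcal D^*\}$. Integrability of $\Psi$ gives $E(y^2\mid\mathcal D^*)<\infty$, and then $E(y\mid\mathcal D^*)=\hat f$. By the tower property,
$$
\gamma\{S^*+E(y^2\mid\mathcal D^*)\}=(1-\lambda_1)\hat f-\alpha-\lambda^TT^*.
$$
Jensen's inequality now gives, for a constant $C$,
$$
|\gamma|(S^*+\hat f^2)\le C\big(1+|\hat f|+\sqrt{S^*}\big).
$$
This would make $S^*$ bounded, which is false. So $\gamma=0$. The same argument applies to each $f(x_i)$.

*Step 4: the signal is conditionally Gaussian.* For a large design at $u$ alone, the predictor $\alpha+\lambda T$ of $f(u)$ has $\lambda\neq0$, because it converges to the nonconstant $f(u)$. Its second moment is at least $n\lambda^2Er$. Hence $Er<\infty$.

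Take sites for which $1,f(x_1),\dots,f(x_s)$ are linearly independent. By Step 3, Proposition 2 applies. Here $P_i=N(f(x_i),r)$, so $r$ and $\tau_i-f(x_i)/r$ are functions of $\mu$. Equation (6) gives
$$
\mathbf f\mid r\sim N(A^{-1}b,\,rA^{-1}).
$$
In any finite set of sites, the values of $f$ are nonrandom affine functions of such a subset. Thus (2) holds with $\phi=1$, $h=Ef$ and $k=\mathrm{Cov}(f)/Er$.

*Step 5: designs without replicates.* List the sites of a design, with multiplicity, as $u_1,\dots,u_n$. The best predictor of $f(x)$ at $y\in\mathbb R^n$ is
$$
E\Big\{f(x)\prod_jq(y_j-f(u_j))\Big\}\Big/E\Big\{\prod_jq(y_j-f(u_j))\Big\}.
$$
Translation is continuous in $L^1$. By dominated convergence, the numerator and denominator are continuous in $(u_1,\dots,u_n)$ as elements of $L^1(\mathbb R^n)$. The denominator is positive almost everywhere. Approximate the design by distinct sites. Along a subsequence, the predictors converge almost everywhere.

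A function $\Psi$ is almost everywhere a sum of functions of single coordinates if and only if
$$
\Psi(y)=\sum_j\Psi(z_1,\dots,z_{j-1},y_j,z_{j+1},\dots,z_n)-(n-1)\Psi(z)
$$
for almost all $(y,z)$. This identity passes to the limit. Averaging over permutations of replicates then gives (3). ♯

## Appendix C. Additive predictive distributions

**Lemma 3.** *Let $\omega$ be a random element, $\omega\mapsto\omega^t$ a jointly measurable flow, and $\xi$ a bounded measurable function. Suppose that, for all bounded measurable $F$ and all $t\geq0$,*
$$
EF(\omega^t)-EF(\omega)=\int_0^tE\{\xi(\omega)F(\omega^z)\}\,dz. \tag{C.1}
$$
*Then*
$$
E\Big[F(\omega^t)\exp\Big\{-\int_0^t\xi(\omega^z)\,dz\Big\}\Big]=EF(\omega).
$$
*In particular, the flow preserves null sets.*

**Proof.** Write $G_t(\omega)$ for the expression in square brackets. Then
$$
G_{t+\delta}(\omega)=G_t(\omega^\delta)\Big\{1-\int_0^\delta\xi(\omega^z)\,dz\Big\}+O(\delta^2).
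$$
By (C.1), for $0\le z\le\delta$,
$$
EG_t(\omega^\delta)=EG_t(\omega)+\int_0^\delta E\{\xi(\omega)G_t(\omega^z)\}\,dz,
$$
$$
E\{\xi(\omega^z)G_t(\omega^\delta)\}=E\{\xi(\omega)G_t(\omega^{\delta-z})\}+O(\delta).
$$
The two integrals cancel. So $EG_{t+\delta}-EG_t=O(\delta^2)$, uniformly for bounded $t$, and $EG_t$ is constant. ♯

**Proof of Proposition 3.** Let $\theta=P_ug$ with $g$ bounded. As before, $y_j$ and $y_j'$ denote responses at $u$ and $v$. By exactness and martingale convergence, for each $n\ge0$ there are square integrable functions such that
$$
\sum_{j\le n}c_{nm}(y_j)+\sum_{j\le m}c'_{nm}(y'_j)\ \longrightarrow\ E(\theta\mid P_v,y_1,\dots,y_n) \tag{C.2}
$$
in $L^2$ as $m\to\infty$.

*Step 1: a flow at each site.* For $n\geq1$, sums of the form $\sum_{j\le n}c(P_v,y_j)$ are closed in $L^2$, because such a sum has squared norm at least $nEc(P_v,y_1)^2$. Conditioning (C.2) on $(P_v,y_1,\dots,y_n)$ shows that its limit is such a sum. So Lemma 2 applies conditionally on $P_v$.

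Use it with $n=1$. Choose a bounded version $c(P_v,y_1)$ of $E(\theta\mid P_v,y_1)$, and put
$$
\xi=\theta-\int c(P_v,y)\,dP_u(y).
$$
This function is bounded. By Lemma 1(i), (C.1) holds for $\omega=(P_u,P_v)$ when $P_u$ is tilted by $c(P_v,\cdot)$.

This tilt depends on $P_u$ alone. Indeed, (C.2) gives
$$
c(P_v,y_1)-c(P_v,y_2)=\lim_m\{c_{1m}(y_1)-c_{1m}(y_2)\}=\rho(y_1,y_2)
$$
for a bounded nonrandom function $\rho$. If a law $Q$ satisfies $\rho(z_1,z_2)+\rho(z_2,z_3)=\rho(z_1,z_3)$ for $Q^{\otimes3}$-almost every triple, let
$$
Q^t(dy)\propto\exp\Big\{t\int\rho(y,z)\,dQ(z)\Big\}\,Q(dy).
$$
Otherwise let $Q^t=Q$. Passing to an equivalent law preserves the condition and changes the integral only by a constant. So this is a measurable flow, and it agrees almost surely with the tilt above.

In the same way, any $\theta'=P_vg'$ with bounded $g'$ gives a flow on $P_v$ and a bounded $\xi'$ satisfying (C.1). The two flows act on different coordinates, so they commute.

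*Step 2: $E(\xi\xi')=0$.* Write $X(\sigma,t)=\xi(P_u^\sigma,P_v^t)$ and $X'(\sigma,t)=\xi'(P_u^\sigma,P_v^t)$. Apply Lemma 3 to the two flows in both orders. Since $F$ is arbitrary and the flows are invertible, the two exponential weights agree almost surely. That is,
$$
\int_0^\sigma\{X(z,t)-X(z,0)\}\,dz=\int_0^t\{X'(\sigma,z)-X'(0,z)\}\,dz. \tag{C.3}
$$
Conditioning (C.2) on $(P_u,P_v)$ gives
$$
\xi=\lim_m\,(\theta-P_uc_{1m}-mP_vc'_{1m}) \tag{C.4}
$$
in $L^2$, and almost surely along a subsequence. Each approximant is a function of $P_u$ plus a function of $P_v$. Since the flows preserve null sets, for each $z,t$ we have almost surely
$$
X(z,t)-X(z,0)=X(0,t)-X(0,0).
$$
The left side of (C.3) is therefore $\sigma\{X(0,t)-X(0,0)\}$. The right side is at most $2t\sup|\xi'|$ in absolute value. Letting $\sigma\to\infty$ through the integers gives $X(0,t)=X(0,0)$ almost surely. Now (C.1) for the second flow, with $F=\xi$, gives $E(\xi\xi')=0$.

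*Step 3: conditional means are $\mathcal C$-measurable.* Let $\mathcal M_x$ be the $L^2$-closure of $\{P_xg:g\text{ bounded}\}$. It contains $P_xc$ for every square integrable $c$. Let $\mathcal M$ be the closure of $\mathcal M_u+\mathcal M_v$, and put $\Pi=E(\cdot\mid P_v)$. By (C.2) with $n=0$, $\Pi$ maps $\mathcal M$ into $\mathcal M_v$.

Define a self-adjoint contraction on the square integrable functions of $(P_u,P_v)$ by
$$
J\zeta=E\{E(\zeta\mid P_v,y_1)\mid P_u,P_v\}.
$$
It fixes $\mathcal M_v$, and $\xi=(I-J)\theta$ lies in $\mathcal M$ by (C.4). Hence $J$ maps $\mathcal M$ into itself.

If $\zeta\in\mathcal M$ and $J\zeta=\zeta$, then $\zeta$ is a function of $(P_v,y_1)$. By (H3), $\zeta=\Pi\zeta\in\mathcal M_v$. Thus the kernel of $I-J$ on $\mathcal M$ is $\mathcal M_v$, and the variables $\xi$ are dense in $\mathcal M\ominus\mathcal M_v$. Likewise, the variables $\xi'$ are dense in $\mathcal M\ominus\mathcal M_u$.

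By Step 2 these two spaces are orthogonal, so $\mathcal M\ominus\mathcal M_v\subset\mathcal M_u$. For $\zeta\in\mathcal M_u$, it follows that
$$
\Pi\zeta=\zeta-(\zeta-\Pi\zeta)\in\mathcal M_u\cap\mathcal M_v,
$$
so $\Pi\zeta$ is $\mathcal C$-measurable.

*Step 4: conclusion.* Apply $E(\cdot\mid P_v,y_1,\dots,y_n)-\Pi$ to (C.2). The terms in $y'_j$ cancel, leaving
$$
E\{g(y_{n+1})\mid P_v,y_1,\dots,y_n\}=\Pi\theta+\lim_m\sum_{j\le n}\{c_{nm}(y_j)-\Pi(P_uc_{nm})\}.
$$
By Step 3, this is measurable with respect to $(\mathcal C,y_1,\dots,y_n)$. So, for every $n\ge0$, $y_{n+1}$ is independent of $P_v$ given $(\mathcal C,y_1,\dots,y_n)$. By the chain rule, the whole sequence $(y_j)$ is independent of $P_v$ given $\mathcal C$. That sequence determines $P_u$, which completes the proof. ♯
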